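# Linear Descriptions of Non-Negative Sparse Grid Densities Are Almost as Large as Full Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse grid density estimators need only $\mathcal O(h^{-1}|\log h|^{d-1})$ unknowns at mesh width $h$, but they can take negative values. We ask what it costs to exclude this with linear inequalities that are fixed before the data are seen. Checking all nodes of the full grid takes about $h^{-d}$ inequalities. We prove that, for fixed $d\ge3$, every linear description of the sparse grid densities needs at least $c\,h^{-(d-2)}$, however many auxiliary variables it has. We then allow arbitrary basis functions. Let $d\ge5$ and $\gamma=2+1/p$, and consider densities whose mixed derivatives up to order two are bounded by a sufficiently large constant. The best worst-case $L^p$ error of a non-negative model with $S$ linear inequalities lies between $S^{-\gamma/(d-4)}$ and $S^{-\gamma/(d+1/2)}$, up to constants and, for $p=1$, a logarithm. The lower bound already holds for squares of affine functions. The main tool is a Harnack inequality for weighted incidences between points and hyperplanes.

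## 1 Introduction

Let $M$ independent samples from an unknown probability density $f$ on $\Omega=[0,1]^d$ be given. Peherstorfer, Pflüger and Bungartz [14] estimate $f$ by a penalized Galerkin projection onto a sparse grid space. If the mixed derivatives of $f$ up to order two are bounded, such a space approximates $f$ to order $h^2$ with about $h^{-1}$ unknowns, both up to logarithmic factors [3]. The estimate is a linear combination of tensor products, so it can be integrated and marginalized exactly. However, it may take negative values [14, Sec. 4.3]. We study how far this can be repaired without giving up its linear form.

Several remedies are known. One can truncate the estimate [7] or model the logarithm of the density [8], but the result is then no longer a sparse grid function. One can also add points of the full grid until the negative values disappear [6]. Here, we consider linear constraints on the coefficients, which turn the Galerkin problem into a convex quadratic program. Requiring non-negative values at all $(h^{-1}+1)^d$ nodes of the full grid certainly works. It is not obvious that so many constraints are needed, because auxiliary variables can shorten a linear description exponentially. For example, a disk can be approximated to accuracy $\varepsilon$ with $\mathcal O(\log(1/\varepsilon))$ inequalities [1].

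Lower bounds for such descriptions go back to Yannakakis [19]. Strong bounds are known for combinatorial problems [9, 12, 15] and for polyhedral approximations of semidefinite programs [2, 5]. They concern a growing number of Boolean variables or a growing matrix order. The nearly maximal bound of Kwan, Sauermann and Zhao [11] also requires a growing dimension. For sparse grids, one could apply the bound $1.5^n$ of [9] to the leading half of the binary digits of each coordinate. This gives about $h^{-0.29d}$, and no argument confined to these digits can pass $h^{-d/2}$. In approximation theory, the closest classical result is Korovkin's theorem that positive linear operators saturate at order two [10]. It does not restrict methods that choose their coefficients nonlinearly.

We show that, for $d\ge3$, a linear description of the sparse grid densities needs at least $c\,h^{-(d-2)}$ inequalities. Thus, auxiliary variables save at most a factor of order $h^{-2}$ over the full grid. For $d\ge5$, we also bound the best $L^p$ rate of all non-negative models with $S$ linear inequalities on a ball of functions with bounded mixed derivatives. The rate is $S^{-(2+1/p)/(d+\mathcal O(1))}$, where the additive term lies between $-4$ and $1/2$. To our knowledge, neither result was known.

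Both lower bounds come from an inequality for a single non-negative product of a function of hyperplanes and a function of points. It plays the role of Razborov's corruption lemma [17], from which we also take the idea of conditioning on complementary sets of coordinates. We combine this with the smoothing property of the Radon transform [13] and the Remez inequality [18].

In Sec. 2 we define the models, and in Sec. 3 we recall sparse grids. Sec. 4 contains the bounds and their proofs. Consequences for density estimation and the limits of the results are discussed in Sec. 5.

## 2 Non-negative linear models

A *non-negative linear model of size $S$* is a non-empty set

$$\mathcal M=\Big\{\sum_{i=1}^n\theta_i\psi_i:\ \theta\in P\Big\}$$

all of whose members are non-negative at every point of $\Omega$. Here, the $\psi_i$ are arbitrary bounded Borel functions, and $P\subset\mathbb R^n$ is defined by $S$ linear inequalities and any number of linear equations. The number $n$ is not restricted, and variables with $\psi_i=0$ are auxiliary. Examples are mixtures with fixed components, splines with non-negative coefficients, and sparse grid functions with constraints at the nodes of the full grid.

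Fix $L\ge12d^2$. Let $\mathcal F$ be the set of densities with $\|\partial^\alpha f\|_\infty\le L$ for all $\alpha\in\{0,1,2\}^d$. For $1\le p\le\infty$ we set $\gamma=2+1/p$ and

$$E_p(S)=\inf_{\mathcal M}\ \sup_{f\in\mathcal F}\ \inf_{g\in\mathcal M}\|f-g\|_p, \tag{2.1}$$

where $\mathcal M$ ranges over the non-negative linear models of size at most $S$. Positive constants $c,C$ depend only on $d$, $p$ and $L$, and may change from line to line. We write $\operatorname{cone}(\cdot)$ for the set of non-negative linear combinations. The following is the factorization argument of [19].

LEMMA 2.1. *For every non-negative linear model $\mathcal M$ of size $S$ there are bounded Borel functions $\varphi_0,\dots,\varphi_S\ge0$ with $\mathcal M\subset\operatorname{cone}(\varphi_0,\dots,\varphi_S)$.*

*Proof.* Let $a_1(\theta),\dots,a_S(\theta)$ be the slacks of the inequalities, and let $a_0=1$. The vectors $v$ with $v\cdot\theta\ge0$ on $P$ form a finitely generated cone. By Farkas' lemma, each such $v$ has weights $\mu_j(v)\ge0$ with $v\cdot\theta=\sum_j\mu_j(v)a_j(\theta)$ on $P$. The cone is a finite union of simplicial cones, so the weights can be chosen piecewise linearly in $v$. Now put $\varphi_j(x)=\mu_j(\psi_1(x),\dots,\psi_n(x))$. ∎

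## 3 Sparse grids

Let $U_l$ be the space of continuous piecewise linear functions on $[0,1]$ with mesh width $2^{-l}$, $l\ge0$. The regular sparse grid space with boundary points is

$$V_\ell=\sum_{l_1+\dots+l_d\le\ell}U_{l_1}\otimes\dots\otimes U_{l_d},\qquad h=2^{-\ell}.$$

It has dimension $N=\mathcal O(2^\ell\ell^{d-1})$. For $f\in\mathcal F$, the hierarchical increment of level $(l_1,\dots,l_d)$ is bounded by $C4^{-l_1-\dots-l_d}$. Summing the omitted increments gives the standard estimate [3]

$$\inf_{g\in V_\ell}\|f-g\|_\infty\le C\,4^{-\ell}\ell^{d-1}. \tag{3.2}$$

Adding a constant of this size to $g$ makes it non-negative. Hence, the non-negative members of $V_\ell$ approximate $\mathcal F$ just as well, and the difficulty lies only in describing them. Since $V_\ell$ is contained in the full grid space $U_\ell\otimes\dots\otimes U_\ell$, the densities in $V_\ell$ form a non-negative linear model of size $(2^\ell+1)^d$.

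## 4 Lower and upper bounds

We first prove the Harnack inequality and apply it to squares of affine functions. We then derive the bound for sparse grids and the two-sided estimate of (2.1).

**4.1 Profiles** Let $k=d-1\ge1$. We write a point of $\Omega$ as $x=(z,u)$ and the parameters of a hyperplane as $y=(b,t)\in\Omega$, with $z,b\in[0,1]^k$. Define

$$s(y,x)=u-t-b\cdot z,\qquad F(y,x)=s(y,x)^2.$$

Functions on $\Omega$ and $\Omega^2$ are extended by zero. The *profile* of a function $W\ge0$ on $\Omega^2$ is

$$\rho_W(s)=\int W\big((b,t),(z,s+t+b\cdot z)\big)\,db\,dt\,dz.$$

It is the density of the offset $s(y,x)$ under the measure $W\,dy\,dx$. The profile of the constant function satisfies $\rho_1\le1$. It also satisfies $\rho_1(s)\ge c$ for $|s|\le1/4$, as one sees from the region $b\cdot z\le1/4$, $1/4\le t\le1/2$.

We need a one-dimensional lemma. For $\sigma>0$ and $n\in\mathbb Z$, let $I_n=[n\sigma,(n+1)\sigma)$ and $J_n=I_{n-1}\cup I_n\cup I_{n+1}$. For a non-negative $g\in L^2(\mathbb R)$ put

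$$[g]_n=\Big(\sigma^{-1}\int_{J_n}g^2\Big)^{1/2}.$$

Given $\kappa>0$, we call $n$ *regular* for $g$ if $g\ge\kappa[g]_n$ on $J_n$ outside a set of measure at most $\sigma/4$. We use the Fourier transform $\hat g(\omega)=\int g(w)e^{-2\pi\mathrm i\omega w}dw$.

LEMMA 4.1. *There is a $\kappa>0$, depending only on $k$, such that for all $0\le i\le k$,*

$$\sum_{n\text{ not regular}}\int_{J_n}g^2\le C\sigma^i\int|\omega|^i|\hat g(\omega)|^2d\omega.$$

*Proof.* By scaling, let $\sigma=1$. Split $g=g_0+g_1$ into the frequencies $|\omega|\le1$ and $|\omega|>1$. Let $P_n$ be the Taylor polynomial of $g_0$ of degree $k-1$ at an endpoint of $J_n$. Then

$$e_n:=\|g-P_n\|_{L^2(J_n)}\le\|g_1\|_{L^2(J_n)}+C\|g_0^{(k)}\|_{L^2(J_n)}.$$

The intervals $J_n$ overlap at most three times, and $|\omega|^{2k}\le|\omega|^i$ for $|\omega|\le1$. Plancherel's theorem therefore gives $\sum_ne_n^2\le C\int|\omega|^i|\hat g|^2$.

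The Remez inequality [18] states that $\sup_J|P|\le(4|J|/|E|)^{\deg P}\sup_E|P|$ for a real polynomial $P$ and a measurable subset $E$ of an interval $J$. Suppose $E\subset J_n$ has measure at least $1/4$. On at least half of $E$ we have $P_n^2\le2\|P_n\|_{L^2(E)}^2/|E|$. Applying the Remez inequality to this part yields $\|P_n\|_{L^2(J_n)}\le K_0\|P_n\|_{L^2(E)}$, where $K_0$ depends only on $k$.

Take $\kappa=1/(4K_0)$. If $n$ is not regular, we can use $E=\{w\in J_n:g(w)<\kappa[g]_n\}$ and obtain

$$[g]_n\le K_0\big(\sqrt3\,\kappa[g]_n+e_n\big)+e_n.$$

Hence $[g]_n\le2(K_0+1)e_n$, and the claim follows. ∎

**4.2 A Harnack inequality** The profile of $F$ vanishes to second order at zero. The next theorem says that the profile of a non-negative product cannot do so, except for a very small error.

THEOREM 4.2. *Let $a,\varphi\ge0$ be bounded Borel functions on $\Omega$, and let $\rho$ be the profile of $a(y)\varphi(x)$. There is a $K$, depending only on $k$, such that for $0<\sigma\le1$ and $|s_1|,|s_2|\le\sigma$,*

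$$\rho(s_1)\le K\rho(s_2)+K\sigma^{(k-1)/2}\|a\|_2\|\varphi\|_2. \tag{4.3}$$

*Proof.* For $0\le i\le k$, split $b=(b',b'')$ and $z=(z',z'')$ after the first $i$ coordinates. With $v=(z',b'')\in[0,1]^k$ and $w\in\mathbb R$, define

$$A_i(v,w)=\int a(b,w-b'\cdot z')\,db',\qquad B_i(v,w)=\int\varphi(z,w+b''\cdot z'')\,dz''.$$

In particular, $A_0=a$ and $B_k=\varphi$. Let $\mu_s$ be the measure on triples $(b,t,z)$ with density $a(b,t)\varphi(z,s+t+b\cdot z)$. Its total mass is $\rho(s)$. The map $\pi_i(b,t,z)=(v,\,t+b'\cdot z')$ sends $\mu_s$ to the measure with density

$$A_i(v,w)\,B_i(v,w+s). \tag{4.4}$$

The Fourier transform in the last variable is $\hat A_i(v,\omega)=\int\hat a(b,\omega)e^{-2\pi\mathrm i\omega b'\cdot z'}db'$. By Plancherel's theorem in $b'$, the integral of $|\hat A_i|^2$ over $z'\in\mathbb R^i$ equals $|\omega|^{-i}\int|\hat a|^2db'$. The same argument applies to $B_i$. Thus,

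$$\iint|\omega|^i|\hat A_i|^2\,dv\,d\omega\le\|a\|_2^2,\qquad\iint|\omega|^{k-i}|\hat B_i|^2\,dv\,d\omega\le\|\varphi\|_2^2.$$

Let $R_i$ be the set of $(v,w)$ such that $w\in I_n$ for an $n$ that is not regular for $A_i(v,\cdot)$. Define $R_i'$ in the same way for $B_i(v,\cdot)$. Put

$$A_i^\circ=A_i\mathbf 1_{R_i},\qquad B_i^\circ(v,w)=B_i(v,w+s_1)\mathbf 1_{R'_i}(v,w).$$

Since $I_n+s_1\subset J_n$, Lemma 4.1 gives

$$\|A_i^\circ\|_2\le C\sigma^{i/2}\|a\|_2,\qquad\|B_i^\circ\|_2\le C\sigma^{(k-i)/2}\|\varphi\|_2. \tag{4.5}$$

We first treat the triples with $\pi_i(b,t,z)\notin R_i\cup R_i'$ for some $i$. Suppose $n$ is regular for both $A=A_i(v,\cdot)$ and $B=B_i(v,\cdot)$. On at least half of $I_n$ we have both $A(w)\ge\kappa[A]_n$ and $B(w+s_2)\ge\kappa[B]_n$. Together with the Cauchy–Schwarz inequality, this yields

$$\int_{I_n}A(w)B(w+s_1)\,dw\le\sigma[A]_n[B]_n\le2\kappa^{-2}\int_{I_n}A(w)B(w+s_2)\,dw.$$

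We sum over these $n$, integrate over $v$, and use (4.4). Summing over $i$ shows that the triples in question have $\mu_{s_1}$-mass at most $2(k+1)\kappa^{-2}\rho(s_2)$.

Every remaining triple satisfies $\pi_i\in R_i\cup R_i'$ for all $i$. It therefore satisfies one of

$$\pi_0\in R_0',\qquad\pi_k\in R_k,\qquad\text{or}\qquad\pi_i\in R_i\ \text{ and }\ \pi_{i+1}\in R_{i+1}'\ \text{ for some } i<k.$$

Indeed, if the first two fail, then $\pi_0\in R_0$, and we take the largest $i$ with $\pi_i\in R_i$. By (4.4) and (4.5), each of the first two events has mass at most $C\sigma^{k/2}\|a\|_2\|\varphi\|_2$.

For the third event, fix $i$ and write

$$\beta=b_{i+1},\qquad\zeta=z_{i+1},\qquad\tilde v=(z_1,\dots,z_i,b_{i+2},\dots,b_k).$$

Replace the variable $t$ by $w=t+\sum_{j\le i}b_jz_j$. Up to the order of coordinates, $\pi_i=((\tilde v,\beta),w)$ and $\pi_{i+1}=((\tilde v,\zeta),w+\beta\zeta)$. So the event depends neither on $b_1,\dots,b_i$ nor on $z_{i+2},\dots,z_k$. In the density of $\mu_{s_1}$, the former variables now occur only in $a$ and the latter only in $\varphi$. Integrating them out, we find that the mass of the event is

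$$\int A_i^\circ\big((\tilde v,\beta),w\big)\,B_{i+1}^\circ\big((\tilde v,\zeta),w+\beta\zeta\big)\,d\tilde v\,d\beta\,d\zeta\,dw\le\|A_i^\circ\|_2\|B_{i+1}^\circ\|_2.$$

Here we used the Cauchy–Schwarz inequality, translation invariance in $w$, and $\beta,\zeta\in[0,1]$. By (4.5), the right side is at most $C\sigma^{(k-1)/2}\|a\|_2\|\varphi\|_2$. Adding all contributions proves (4.3). ∎

We note that any fixed splitting of the coordinates gives at best the error $\sigma^{k/4}$. The exponent doubles because a remaining triple is exceptional for $a$ and for $\varphi$ at two consecutive splittings, so that the two errors multiply. This is what produces the sharp leading term in the results below.

**4.3 Squares of affine functions** We now apply (4.3) to each term of an approximation of $F$.

THEOREM 4.3. *Let $d\ge5$, $1\le p\le\infty$ and $S\ge1$. For all non-negative Borel functions $a_j,\varphi_j$ on $\Omega$,*

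$$\Big\|F-\sum_{j=1}^Sa_j(y)\varphi_j(x)\Big\|_{L^p(\Omega^2)}\ge c\,S^{-\gamma/(d-4)}. \tag{4.6}$$

*Consequently,*

$$\sup_{y\in\Omega}\ \operatorname{dist}_{L^p}\big(F(y,\cdot),\operatorname{cone}(\varphi_1,\dots,\varphi_S)\big)\ge c\,S^{-\gamma/(d-4)}. \tag{4.7}$$

*Proof.* Let $G$ be the sum in (4.6) and $\varepsilon=\|F-G\|_p$. We may assume $\varepsilon\le1$, so that $\|G\|_1\le C$. We discard terms that vanish almost everywhere.

Let $\langle W\rangle_\lambda$ be the mean of $\rho_W$ over $[-\lambda/2,\lambda/2]$. This is $\lambda^{-1}$ times the integral of $W$ over the slab $|s(y,x)|\le\lambda/2$, which has measure at most $\lambda$. For $0<\lambda\le1/2$, the bounds on $\rho_1$ and Hölder's inequality give

$$c_0\lambda^2\le\langle F\rangle_\lambda\le\lambda^2,\qquad\langle|F-G|\rangle_\lambda\le\varepsilon\lambda^{-1/p}. \tag{4.8}$$

Fix $0<\sigma\le1/2$. For $m,n\in\mathbb Z$, let $a_{j,m}=a_j\mathbf 1\{2^m\le a_j<2^{m+1}\}$, and define $\varphi_{j,n}$ likewise. We keep only the small products,

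$$\tilde G=\sum_j\ \sum_{2^{m+n}\le\sigma^2}a_{j,m}(y)\varphi_{j,n}(x)\le G.$$

On the slab $|s|\le\sigma/2$ we have $\tilde G\ge F-|F-G|$. Indeed, where $G\le\sigma^2$, no term is lost and $\tilde G=G$. Where $G>\sigma^2$, the right side is negative because $F\le\sigma^2/4$.

Next, $\|a_{j,m}\|_2^2\le2^{m+1}\|a_{j,m}\|_1$, and similarly for $\varphi_{j,n}$. We apply the Cauchy–Schwarz inequality along each diagonal $m+n=r$ and then over $j$:

$$\sum_j\sum_{2^{m+n}\le\sigma^2}\|a_{j,m}\|_2\|\varphi_{j,n}\|_2\le2\sum_{2^r\le\sigma^2}2^{r/2}\sum_j\big(\|a_j\|_1\|\varphi_j\|_1\big)^{1/2}\le7\sigma\big(S\|G\|_1\big)^{1/2}.$$

Let $0<\vartheta\le1$. Apply Theorem 4.2 to every product in $\tilde G$, and average over $|s_1|\le\sigma/2$ and $|s_2|\le\vartheta\sigma/2$. This gives

$$\langle\tilde G\rangle_\sigma\le K\langle G\rangle_{\vartheta\sigma}+C_1\sqrt S\,\sigma^{(k+1)/2}.$$

With (4.8) and $k=d-1$ we obtain

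$$c_0\sigma^2-\varepsilon\sigma^{-1/p}\le K\vartheta^2\sigma^2+K\varepsilon(\vartheta\sigma)^{-1/p}+C_1\sqrt S\,\sigma^{(d-4)/2}\sigma^2.$$

Choose the constant $\vartheta$ with $K\vartheta^2\le c_0/4$. Then choose $\sigma=c_1S^{-1/(d-4)}$, with $c_1\le1/2$ so small that $C_1c_1^{(d-4)/2}\le c_0/4$. It follows that $\varepsilon\ge c\sigma^{2+1/p}$, which is (4.6).

For (4.7), note that $y\mapsto F(y,\cdot)$ is uniformly continuous in the maximum norm. We can therefore choose piecewise constant coefficients $a_j(y)\ge0$ whose error exceeds the supremum in (4.7) by an arbitrarily small amount, uniformly in $y$. Now apply (4.6). ∎

**4.4 Non-negative sparse grid functions** A sparse grid space contains all products of two univariate functions of half the maximal level. This allows us to store two variables in each coordinate and to use Theorem 4.3 in dimension $2d$.

THEOREM 4.4. *Let $d\ge3$, $\ell\ge4$ and $h=2^{-\ell}$. If a non-negative linear model of size $S$ contains all probability densities in $V_\ell$, then*

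$$S+1\ge c\,h^{-(d-2)}.$$

*Proof.* Let $r=\lfloor\ell/2\rfloor$ and $m=2^{r-1}$. For $\nu,\nu'\in\{0,\dots,m-1\}$, the point

$$x_{\nu,\nu'}=\frac\nu m+\frac{\nu'}{2m^2}$$

is a node of $U_\ell$. It lies in $[\nu/m,\nu/m+1/(2m)]$, which is a mesh interval of $U_r$. These $m$ intervals are disjoint. Hence there are $T_1,T_2\in U_r$ with

$$T_1(x_{\nu,\nu'})=\frac{\nu}{m-1},\qquad T_2(x_{\nu,\nu'})=\frac{\nu'}{m-1}.$$

Put $T(x)=(T_1(x_1),T_2(x_1),\dots,T_1(x_d),T_2(x_d))\in\mathbb R^{2d}$. For every point $\xi$ of the equidistant grid $\Gamma\subset[0,1]^{2d}$ with mesh width $1/(m-1)$, there is a node $x(\xi)$ of the full grid of level $\ell$ with $T(x(\xi))=\xi$.

Let $q$ be one of the polynomials $F(y,\cdot)$ in dimension $2d$. It is quadratic and non-negative on $\mathbb R^{2d}$. The function $q\circ T$ is a sum of univariate functions and of multiples of $T_\alpha(x_i)T_{\alpha'}(x_j)$ with $i\ne j$ and $\alpha,\alpha'\in\{1,2\}$. Interpolation on the full grid of level $\ell$ maps the univariate functions into $V_\ell$. It reproduces the products, which lie in $V_\ell$ because $2r\le\ell$. So the interpolant of $q\circ T$ is a non-negative member of $V_\ell$, that is, a non-negative multiple of a density in $V_\ell$.

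With the functions of Lemma 2.1, we therefore have coefficients $a_j\ge0$ such that

$$q(\xi)=\sum_{j=0}^Sa_j\varphi_j(x(\xi))\qquad\text{for all }\xi\in\Gamma.$$

Let $\tilde\varphi_j\ge0$ be the piecewise multilinear interpolant of $\xi\mapsto\varphi_j(x(\xi))$ on $\Gamma$. It does not depend on $q$. The sum $\sum_ja_j\tilde\varphi_j$ is the interpolant of $q$ on $\Gamma$, and so it differs from $q$ by at most $Cm^{-2}$ on $[0,1]^{2d}$. By (4.7) in dimension $2d$ with $p=\infty$,

$$Cm^{-2}\ge c\,(S+1)^{-2/(2d-4)}.$$

Since $m^2\ge2^\ell/8$, the claim follows. ∎

We note that the theorem covers every adaptive refinement of the regular grid, because the model may contain more than the densities in $V_\ell$. Grids without boundary points are covered too. We move the functions in the proof to $[1/4,3/4]^d$ and continue them linearly to zero in each variable. This preserves non-negativity and raises the level in each coordinate by at most two, which changes only $c$.

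**4.5 Approximation rates** One might hope to escape Theorem 4.4 by keeping only part of the sparse grid densities, or by changing the basis. The next theorem determines what can be gained, up to an additive constant in the dimension.

THEOREM 4.5. *Let $d\ge5$, $1\le p\le\infty$ and $S\ge2$. Then*

$$c\,S^{-\gamma/(d-4)}\le E_p(S)\le C\,S^{-\gamma/(d+1/(2p))},$$

*with an additional factor $\log S$ in the upper bound if $p=1$. The lower bound remains true if $\mathcal F$ is replaced by its members that are squares of affine functions.*

*Proof.* The integral $Z(y)=\int F(y,x)\,dx$ lies in $[1/12,d^2]$, and $F(y,\cdot)$ and all its derivatives are bounded by $d^2$. Thus $F(y,\cdot)/Z(y)\in\mathcal F$. The lower bound follows from Lemma 2.1 and (4.7).

For the upper bound, partition $\Omega$ into cubic cells $Q$ of side $\delta=1/n$, and let $m=\lceil\delta^{-1/(2p)}\rceil$. On each cell we use the $2^d$ multilinear nodal functions and, for each coordinate, the $m+1$ univariate hat functions of mesh width $\delta/m$. All of them are set to zero outside the cell. They generate a cone $\mathcal C$ with $\mathcal O(\delta^{-d-1/(2p)})$ non-negative generators.

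After division by $L$, we may assume that $f\ge0$ has mixed derivatives bounded by one. For $i\ne j$, the derivative $\partial_{ij}f$ is then Lipschitz with constant one in the $\ell^1$ distance. Let $o$ be the lower corner of a cell $Q$, and define

$$A_Q(x)=f(o)+\sum_i\big[f(o+(x_i-o_i)e_i)-f(o)\big],$$

$$q_Q(x)=\sum_{i<j}\partial_{ij}f(o)(x_i-o_i)(x_j-o_j),\qquad H_Q=\max_{i<j}|\partial_{ij}f(o)|.$$

Changing the coordinates from $o$ to $x$ one at a time writes $f(x)-A_Q(x)$ as a sum, over $i<j$, of integrals of $\partial_{ij}f$ over rectangles in $Q$ with sides $x_i-o_i$ and $x_j-o_j$. Hence, on $Q$,

$$|f-A_Q-q_Q|\le d^3\delta^3,\qquad|q_Q|\le d^2H_Q\delta^2.$$

Let $\tilde A_Q$ be obtained by interpolating each univariate term of $A_Q$ with mesh width $\delta/m$. Then $|A_Q-\tilde A_Q|\le d\delta^\gamma$ and $\min\tilde A_Q\ge\min A_Q$, where minima are taken over the closed cell. On $Q$ we set

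$$g=\tilde A_Q+q_Q+\eta_Q,\qquad\eta_Q=\big(-\min\tilde A_Q-\min q_Q\big)_+.$$

The function $\tilde A_Q-\min\tilde A_Q$ is a sum of non-negative univariate splines. The rest of $g$ is non-negative and multilinear. So $g\in\mathcal C$, and on $Q$,

$$|f-g|\le C\delta^\gamma+\big(2d^2H_Q\delta^2-\min\nolimits_Qf\big)_+. \tag{4.9}$$

For $p=\infty$, this already gives $\|f-g\|_\infty\le C\delta^2$.

For $p<\infty$, let $4d\delta\le\lambda\le1$. Call $Q$ a *$\lambda$-cell* if $\lambda<H_Q\le2\lambda$ and the last term in (4.9) is positive. We claim that the $\lambda$-cells have total volume at most $C\delta/\lambda$. This is a sublevel set estimate in the spirit of [4], and we prove it by the exchange argument familiar from optimal transport.

Group the cells into boxes with at most $n_1=\lfloor\lambda/(4d\delta)\rfloor$ cells in each direction, using at most $(2n/n_1)^d$ boxes. Each box has $\ell^1$ diameter at most $\lambda/4$. If it contains a $\lambda$-cell, there is a pair $i\ne j$ for which $\partial_{ij}f$ has constant sign and modulus at least $3\lambda/4$ throughout the box. Moreover, all off-diagonal second derivatives are bounded there by $3\lambda$. Suppose the sign is positive. The other case is the same with $-e_j$ in place of $e_j$.

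Assume that $Q$ and $Q+r\delta(e_i+e_j)$ are $\lambda$-cells of this box, with $r\ge8d+1$. Let $x$ and $x'$ minimize $f$ on them, and put $\Delta=x'-x$. Then $\Delta_i,\Delta_j\ge8d\delta$, all other components have modulus at most $\delta$, and $f(x)+f(x')<8d^2\lambda\delta^2$. Since $f\ge0$,

$$\begin{aligned}f(x)+f(x')&\ge f(x)+f(x')-f(x+\Delta_ie_i)-f(x'-\Delta_ie_i)\\&=\int_0^{\Delta_i}\big[\partial_if(x'-\Delta_ie_i+we_i)-\partial_if(x+we_i)\big]\,dw\\&\ge\Delta_i\big(\tfrac34\lambda\Delta_j-3d\lambda\delta\big)\ge24d^2\lambda\delta^2,\end{aligned}$$

a contradiction. Thus, each of the at most $2n_1^{d-1}$ lines of cells in direction $e_i+e_j$ contains at most $8d+1$ of the $\lambda$-cells. Summing over the boxes gives a total volume of at most $C/n_1\le C\delta/\lambda$, as claimed.

On cells with $H_Q\le4d\delta$, the last term of (4.9) is $\mathcal O(\delta^3)$. Summing over $\lambda=4d\delta\,2^j\le1$, $j\ge0$, we obtain

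$$\|f-g\|_p^p\le C\delta^{\gamma p}+C\sum_\lambda\frac\delta\lambda(\lambda\delta^2)^p.$$

This is $\mathcal O(\delta^{\gamma p})$ for $p>1$ and $\mathcal O(\delta^3\log(2/\delta))$ for $p=1$.

Finally, undo the division by $L$. Since $|\int g-1|\le\|f-g\|_p$, normalizing $g$ to unit mass changes the error by at most a constant factor when $\delta$ is small. The densities in $\mathcal C$ form a non-negative linear model with one inequality per generator. Taking $n$ as large as the budget $S$ permits proves the bound for large $S$. For bounded $S$, the constant density suffices. ∎

We note that further smoothness assumptions cannot improve the lower bound as long as they admit these quadratic densities. In particular, in the maximum norm the full grid rate $S^{-2/d}$ is optimal up to replacing $d$ by $d-4$.

## 5 Consequences for density estimation

**5.1 Large data sets** Consider the Galerkin estimator $\hat f_N$ of [14] on $V_\ell$ without the penalty term. In an orthonormal basis of $V_\ell$, each of its $N$ coefficients has variance at most $L/M$. With (3.2), we get for $f\in\mathcal F$

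$$\mathbb E\|\hat f_N-f\|_2^2\le LN/M+C\,16^{-\ell}\ell^{2(d-1)}.$$

Thus, up to logarithmic factors, $M^{1/5}$ grid points give the risk $M^{-4/5}$ in every fixed dimension.

Now let $d\ge5$, and let $\hat f$ be any estimator with values in a non-negative linear model of size $S\ge2$. The model may depend on $M$ but not on the samples. By Theorem 4.5,

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\ge c\,S^{-5/(d-4)}.$$

Matching the unconstrained estimator therefore requires $S\ge M^{4(d-4)/25}$, up to logarithmic factors. For $d\ge11$ and large $M$, there must be more constraints than data points.

**5.2 Data-dependent mixtures** The estimate (4.6) also applies to some models that are chosen from the data. For $d\ge5$, consider the single polynomial density $f^*=F/\int F$ on $[0,1]^{2d}$. Every non-negative combination of $S$ products of non-negative univariate functions has $L^p$ distance at least $cS^{-\gamma/(d-4)}$ from $f^*$, no matter how the factors are selected. This includes density trees [16] with $S$ leaves, mixtures of $S$ product kernels with individual bandwidths, and adaptive sparse grid functions with $S$ non-negative coefficients. With signed coefficients, a regular sparse grid with $N$ points approximates $f^*$ to order $N^{-2}$, up to logarithmic factors.

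**5.3 Limitations** Apart from the mixtures in Sec. 5.2, our bounds concern linear constraints that are fixed in advance. They do not apply to constraints generated for a particular estimate, to truncated, squared or exponentiated sparse grid functions, or to semidefinite constraints. The densities in the lower bound can vanish on a hyperplane, and we claim nothing for classes that are uniformly bounded away from zero. The constants depend on $d$, so the results are asymptotic and do not predict the cost on a particular coarse grid.

## 6 Conclusions

We showed that, for $d\ge3$, the shortest linear description of the sparse grid densities has between $c\,h^{-(d-2)}$ and $C\,h^{-d}$ inequalities. For $d\ge5$, we also determined the best $L^p$ rate of non-negative linear models under bounded mixed derivatives, up to an additive constant in the dimension. The dimension-independent rate of sparse grids therefore cannot be combined with a guarantee of non-negativity by fixed linear constraints. We did not determine the exact exponents. Closing the gaps between $d-2$ and $d$ in Theorem 4.4, and between $d-4$ and $d+1/(2p)$ in Theorem 4.5, remains open.
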